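# Combining Convex Body Chasing Algorithms at the Geometric Mean of Their Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider meta-algorithms for convex body chasing, which merge two online algorithms, typically black-box advice and a competitive baseline, into one. Known meta-algorithms are competitive with both inputs, but their guarantees allow the combination to cost more than either. We ask whether this overhead is necessary. We first show that it is necessary for switching algorithms, for convex function chasing on the line, and for bodies in the $\ell^1$ plane. We then show that it disappears for bodies in any inner product space. A closed-form rule, Bisect, combines inputs of costs $A\ge B$ at cost at most
$$B\,\frac{3A+B}{A+3B}\ \le\ \min\{\sqrt{AB},\,3B\}.$$
Its weighted version pays at most a weighted geometric mean of the two costs, while being $(1+\epsilon)$-competitive with one input and $(1+4/\epsilon)$-competitive with the other. The bound is exactly optimal: in dimension at least two, every meta-algorithm that guarantees the geometric mean has at least this worst-case cost, for every pair $(A,B)$. Finally, inner product spaces are the only normed spaces in which a geometric mean can be guaranteed.

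## 1 Introduction

We study how to combine two algorithms for convex body chasing (CBC). In this problem, due to Friedman and Linial (1993), convex sets $K_1,K_2,\dots$ in a normed space arrive one at a time. A player answers each with a point $x_t\in K_t$ and pays the total distance traveled.

Christianson, Handina and Wierman (2022) introduced *bicompetitive meta-algorithms* for CBC and its generalization, convex function chasing (CFC). Such a meta-algorithm watches an advice algorithm Adv of cost $A$ and a baseline Rob of cost $B$, and pays at most $\min\{cA,c'B\}$. Their algorithm Interp obtains $c=\sqrt2+\epsilon$ and $c'=O(\epsilon^{-2})$ in Hilbert space by playing points on the segment between the two inputs.

A bound of this form is useful when one input is far better than the other. When the inputs perform alike, it permits the combination to be *worse than both*. The other standard way to use two algorithms is to play their midpoint. This costs at most $(A+B)/2$, so it is never worse than both, but one bad input ruins it. These complementary weaknesses suggest a question: *can a meta-algorithm compete with the better of its inputs without ever costing more than the worse one? More generally, which means of $A$ and $B$ can be guaranteed with no multiplicative or additive loss?*

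Experience with ski rental suggests a negative answer. A competitive combination must move toward whichever input is cheaper so far, and that movement appears to be wasted if the costs later become equal.

### 1.1 Contributions

We first confirm this intuition in three settings. No bicompetitive meta-algorithm avoids overhead if it only switches between its inputs, even at random. The same is true of arbitrary meta-algorithms for CFC on the line, and for CBC in the $\ell^1$ plane (Proposition 3).

Our main result is that the intuition fails for CBC in inner product spaces of any dimension. For every weight $\alpha\in(0,1)$, the meta-algorithm Bisect (Algorithm 1) pays at most an explicit mean $M_\alpha(A,B)$ satisfying
$$M_\alpha(A,B)\le\min\Big\{A^\alpha B^{1-\alpha},\ (1+\epsilon)A,\ \Big(1+\frac4\epsilon\Big)B\Big\},\qquad \epsilon=\frac{2(1-\alpha)}{\alpha}$$
(Theorem 4). Thus one rule improves the guarantees of both averaging and Interp. By iteration, any finite mixture of algorithms can be replaced by a single deterministic algorithm of cost at most $\exp\mathbb E[\ln\mathrm{cost}]$, where the usual derandomization gives $\mathbb E[\mathrm{cost}]$ (Corollary 5).

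We then prove two converses. Among all guarantees at least as strong as $A^\alpha B^{1-\alpha}$, the function $M_\alpha$ is the pointwise smallest attainable one (Theorem 7). In particular, the geometric mean is the smallest attainable power mean. Moreover, a norm that admits any weighted geometric mean must come from an inner product (Theorem 8).

### 1.2 Related work

#### 1.2.1 Chasing bodies and functions

Argue et al. (2021) and Sellke (2020) gave $O(d)$-competitive algorithms for CBC in $\mathbb R^d$. Sellke's has ratio $d$ in every norm, and Christianson (2026) proved an $\Omega(d)$ lower bound in every norm. CFC reduces to CBC in one more dimension at a constant-factor loss (Bubeck et al., 2019), so the two problems are often treated as interchangeable. Our question separates them.

Argue, Gupta and Guruganesh (2020) chase $k$-dimensional Euclidean bodies with ratio $2k+1$. Running their algorithm on the segments between Adv and Rob gives a $(3,3)$-bicompetitive meta-algorithm. Derandomization by averaging appears in Bansal et al. (2015).

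#### 1.2.2 Combining online algorithms

Antoniadis et al. (2020) combined advice with a baseline in metrical task systems by switching between them. Besides Interp, Christianson et al. (2022) gave a switching algorithm, as well as a $(1+\epsilon,O(D/\epsilon))$ bound for inputs that stay within distance $D$. Rutten et al. (2022) treated polyhedral costs and the real line. The randomized algorithm DART of Christianson, Shen and Wierman (2023) is $(1+\epsilon,2^{O(1/\epsilon)})$-bicompetitive in every metric space. Table 1 compares the bounds that apply to all Euclidean CBC instances.

| Meta-algorithm | Ratios against (Adv, Rob) | Cost bound when $A=B=1$ |
|---|---|---|
| Fixed average | unbounded | $1$ |
| Switch | $(3+O(\epsilon),\,O(\epsilon^{-2}))$ | $3+O(\epsilon)$ |
| Interp | $(\sqrt2+\epsilon,\,O(\epsilon^{-2}))$ | $\sqrt2+\epsilon$ |
| DART | $(1+\epsilon,\,2^{O(1/\epsilon)})$ | $1+\epsilon$ |
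| Segment chasing | $(3,3)$ | $3$ |
| **Bisect** | $(1+\epsilon,\,1+4/\epsilon)$ | $1$ |

*Table 1: Guarantees for combining two Euclidean CBC algorithms.*

The closest precedent for our question is in regret minimization. Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) obtain small regret to the best expert together with almost no regret to the average. Daniely and Mansour (2019) develop such combiners in the presence of switching costs. These results assume bounded losses and carry additive errors. We know of no earlier meta-algorithm for chasing that guarantees a power mean below the arithmetic mean.

### 1.3 Notation

We write $[a,s]$ for the segment between $a$ and $s$ in a nonzero real normed space $X$. Throughout, $\alpha\in(0,1)$ and
$$\beta=1-\alpha,\qquad k=\frac2\beta-1=\frac{1+\alpha}{1-\alpha},\qquad k'=\frac2\alpha-1 .$$

## 2 Preliminaries

An instance of CBC consists of a starting point $x_0$ and nonempty convex sets $K_1,\dots,K_T$. An online algorithm picks $x_t\in K_t$ without knowing the later sets or $T$, and pays $\sum_t\|x_t-x_{t-1}\|$. In CFC the requests are convex functions $f_t:X\to\mathbb R_+$, any point may be played, and the cost is $\sum_t\big(f_t(x_t)+\|x_t-x_{t-1}\|\big)$.

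A *meta-algorithm* maps two online algorithms Adv and Rob to a third, and all three start at $x_0$. We denote the positions of Adv and Rob by $a_t$ and $s_t$, their costs through round $t$ by $A_t$ and $B_t$, and their total costs by $A$ and $B$.

**Definition 1.** A meta-algorithm *guarantees* a function $\Phi:\mathbb R_+^2\to\mathbb R_+$ if its cost is at most $\Phi(A,B)$ for all inputs and all instances. In that case $\Phi$ is *attainable*.

**Definition 2.** A meta-algorithm is *overhead-free* if it guarantees $\max\{A,B\}$. Following Christianson et al. (2022), it is *$(c,c')$-bicompetitive* if it guarantees $\min\{cA,c'B\}$. It is *bicompetitive* if this holds for some finite $c,c'$.

If Rob is $C$-competitive against the offline optimum, a $(c,c')$-bicompetitive combination is called $c$-*consistent* and $c'C$-*robust*.

Every prefix of an instance is an instance, so guarantees hold after every round. Replacing a random decision by its mean preserves feasibility and does not increase expected cost. Our lower bounds therefore also hold for the expected cost of randomized meta-algorithms.

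## 3 Warmup: Three Settings Where Overhead Is Unavoidable

Following one input is overhead-free, and so is any fixed average. The next result shows that in several basic settings this property is incompatible with competing against both inputs. We prove it in Appendix A.

**Proposition 3.** *No meta-algorithm is both overhead-free and bicompetitive in any of the following settings:*

1. *CBC on $\mathbb R$, if the meta-algorithm may randomize but must play $x_t\in\{a_t,s_t\}$;*
2. *CFC on $\mathbb R$;*
3. *CBC on $\mathbb R^2$ with the $\ell^1$ norm.*

A positive result must therefore use interior points of the segment, the absence of hitting costs, and the shape of the norm.

## 4 Beyond Averaging: Attaining the Geometric Mean

In Euclidean space, when two inputs move in different directions, a point between them travels strictly less than their average distance. We show that this saving can pay for every shift of weight toward the cheaper input.

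### 4.1 Bisect: an overhead-free, $(1+\epsilon,1+4/\epsilon)$-bicompetitive meta-algorithm

Suppose first that both inputs move along straight lines from $x_0$, reaching points $a$ and $s$ at distance $r$ from each other. The bisector of the angle at $x_0$ meets $[a,s]$ at $(Ba+As)/(A+B)$, and its length is
$$\sqrt{AB\Big(1-\frac{r^2}{(A+B)^2}\Big)}\le\sqrt{AB}.$$
This suggests weighting each input by the inverse of its cost. Lemma 10 below implies that the same formula bounds the cost of this rule along *arbitrary* paths.

Inverse-cost weighting alone is not bicompetitive. If Rob stops after paying $1$ while Adv oscillates next to it, the rule pays about $\ln A$. Bisect therefore discounts an input more heavily once its cost exceeds the other's by more than the distance between them.

> **Algorithm 1:** Bisect(Adv, Rob; $\alpha$)
>
> **for** $t=1,2,\dots,T$:
>
> 1. Observe $a_t,s_t,A_t,B_t$, and set $r\leftarrow\|a_t-s_t\|$.
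> 2. **If** $A_t-B_t>r$, set $\displaystyle\lambda\leftarrow\frac{(k^2-1)B_t^2}{(A_t+kB_t)^2-r^2}$.
> 3. **Else if** $B_t-A_t>r$, set $\displaystyle\lambda\leftarrow1-\frac{(k'^2-1)A_t^2}{(B_t+k'A_t)^2-r^2}$.
> 4. **Else** set $\displaystyle\lambda\leftarrow\frac{\alpha B_t}{\alpha B_t+\beta A_t}$, with $\lambda\leftarrow\alpha$ if $A_t=B_t=0$.
> 5. Play $x_t\leftarrow\lambda a_t+(1-\lambda)s_t$.

The rule uses neither the requests nor its own past decisions. Its guarantee is the mean
$$M_\alpha(A,B)=\begin{cases}B\,\dfrac{kA+B}{A+kB},&A\ge B,\\[3mm] A\,\dfrac{k'B+A}{B+k'A},&B\ge A,\end{cases}\tag{1}$$
with $M_\alpha(0,0)=0$. Equivalently, if $m=\min\{A,B\}>0$, then
$$\frac1{M_\alpha+m}=\frac\alpha{A+m}+\frac\beta{B+m}.\tag{2}$$
This is the scalar resolvent average of Bauschke, Moffat and Wang (2010), with the smaller cost as its shift.

**Theorem 4.** *For CBC in any real inner product space, Bisect is feasible and guarantees $M_\alpha$. Moreover,*
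$$M_\alpha(A,B)\le\min\{A^\alpha B^\beta,\ k'A,\ kB\}.$$
*In particular, for any $\epsilon>0$, Bisect with $\alpha=2/(2+\epsilon)$ is overhead-free and $(1+\epsilon,\,1+4/\epsilon)$-bicompetitive.*

The proof is in Appendix B. It represents each input by the ball centered at its position whose radius is its cost so far. These balls can only grow. We construct a mean of two balls that respects inclusion and is centered at Bisect's decision. The center of a growing ball moves no more than its radius increases, so the final radius bounds the cost.

Theorem 4 shows that combining algorithms need not degrade their worst-case guarantees. If two algorithms are $C$-competitive on a class of instances, their equal-weight combination is $C$-competitive with the same $C$, and is within a factor $3$ of the better one on every instance.

With Sellke's algorithm as Rob, Bisect is also $(1+\epsilon)$-consistent and $(1+4/\epsilon)d$-robust. Christianson et al. (2022) asked for a bound of this order for general CFC, and here it follows in the case of Euclidean bodies.

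We prove two further consequences in Appendix C.

**Corollary 5.** *Consider $n$ online CBC algorithms in an inner product space, with costs $C_1,\dots,C_n$, and positive weights $w_i$ summing to $1$. There is a deterministic online algorithm whose cost on every instance is at most*
$$\min\Big\{\prod_{i=1}^nC_i^{w_i},\ \ \min_i\frac{2}{w_i^2}\,C_i\Big\}.$$

**Corollary 6.** *For CFC in any inner product space, $\sqrt2\,M_\alpha$ is attainable.*

Corollary 6 gives a $(\sqrt2+\epsilon,O(1/\epsilon))$ bound for functions, so Theorem 4 also implies the Hilbert space guarantee of Interp, with a better dependence on $\epsilon$. By Proposition 3, the factor $\sqrt2$ cannot be lowered to $1$.

### 4.2 Optimality of the mean and necessity of the inner product

Although $M_\alpha$ is much smaller than the geometric mean when the costs differ, the geometric mean determines it completely.

**Theorem 7.** *Let $X$ be an inner product space of dimension at least two, and suppose $\Phi(A,B)\le A^\alpha B^\beta$ for all $A,B$. Then $\Phi$ is attainable for CBC on $X$ if and only if $\Phi\ge M_\alpha$ everywhere.*

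The proof, in Appendix D, uses at most three requests. When the inputs leave $x_0$ at a small angle, the geometric mean leaves so little slack that it forces the first decision, up to an error that vanishes with the angle.

Letting $A/B$ tend to $0$ or $\infty$ shows that neither $k'$ nor $k$ can be reduced by a meta-algorithm that guarantees $A^\alpha B^\beta$.

Theorem 7 also settles the question for the power means $P_q=(\alpha A^q+\beta B^q)^{1/q}$, where $P_0=A^\alpha B^\beta$. These increase with $q$, and as $h\downarrow0$,
$$P_q(1+h,1)=1+\alpha h-(1-q)\tfrac{\alpha\beta}2h^2+O(h^3),$$
$$M_\alpha(1+h,1)=1+\alpha h-\tfrac{\alpha\beta}2h^2+O(h^3).$$
Hence **$P_q$ is attainable exactly when $q\ge0$.**

Our last result, proved in Appendix E, shows that the assumption on the norm in Theorem 4 cannot be weakened.

**Theorem 8.** *Let $X$ be a real normed space and $\alpha\in(0,1)$. Then $A^\alpha B^\beta$ is attainable for CBC on $X$ if and only if the norm comes from an inner product.*

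## 5 Conclusion

Two algorithms for chasing Euclidean convex bodies can be combined at the geometric mean of their costs while remaining competitive with each. The mean $M_\alpha$ is the exact limit of this phenomenon, which fails for switching algorithms, for hitting costs, and for every norm not induced by an inner product.

Two questions remain. First, for $n$ inputs, the best ratio against input $i$ that is compatible with the geometric mean lies between $2/w_i-1$ and $2/w_i^2$. (The lower bound follows from Theorem 7 by letting the other inputs coincide.) Second, Theorem 7 concerns guarantees below a geometric mean. We have not determined the best bicompetitive ratios under the weaker requirement of being overhead-free, or the norms in which they are finite.

## Appendix A. Proof of Proposition 3

In all our lower bounds $x_0=0$, and the CBC request in round $t$ is $K_t=[a_t,s_t]$. We specify the inputs only on the request sequences that we use, and they may behave in any feasible way elsewhere.

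Suppose that a meta-algorithm is overhead-free and $(c,c)$-bicompetitive, where $c\ge1$.

**Part 1.** Let $(a_1,s_1)=(1,-1)$. By symmetry, assume $\Pr[x_1=1]\ge\frac12$. Take $L>2c$, and continue with $(a_2,s_2)=(L,-1)$ and $(a_3,s_3)=(L,-L)$.

Since $B_2=1$, we have $L\Pr[x_2=L]\le c$, and so $\Pr[x_2=-1]>\frac12$. The event $\{x_1=1,\ x_2=-1\}$ therefore has positive probability. On this event the total cost is at least $L+2$, and it is always at least $|x_3|=L$. The expected cost thus exceeds $L=A_3=B_3$, a contradiction.

**Part 2.** Fix an integer $n\ge2$. In every round let $f_t(x)=|x-1|/n$, $a_t=1$ and $s_t=0$, so that $A_t=1$ and $B_t=t/n$. Write $m_t=\max\{x_0,\dots,x_t\}\ge0$ and $S_t=x_1+\dots+x_t$. The cost through round $t$ is at least $m_t+(t-S_t)/n$. Being overhead-free therefore requires
$$m_t\le S_t/n\qquad\text{for all }t\ge n.$$

At $t=n$ this forces $x_1=\dots=x_n=m_n$. Competitiveness with Rob after round 1 gives $x_1\le c/n$, so $S_n\le c$. For $t>n$ we have $x_t\le S_t/n$, that is, $S_t\le\frac n{n-1}S_{t-1}$. Hence $S_{Jn}\le c\,4^J$ for every positive integer $J$.

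The cost through round $Jn$ is then at least $J-c\,4^J/n$. For $J>c$ and large $n$, this contradicts competitiveness with Adv.

**Part 3.** Let $a_1=(1,0)$ and $s_1=(0,1)$. Then $x_1=(\lambda,1-\lambda)$, and by symmetry we may assume $\lambda\ge\frac12$. Take $L>2c$, $a_2=(1,L)$ and $s_2=s_1$, so that $x_2=(\mu,\,1+\mu(L-1))$ for some $\mu\in[0,1]$.

If the third request is $\{(1,L)\}$, both inputs pay $L+1=\|(1,L)\|_1$. An overhead-free path must therefore be nondecreasing in both coordinates, which gives $\mu\ge\frac12$. The cost through round 2 is then at least $\|x_2\|_1\ge L/2>c$, although $B_2=1$. ∎

## Appendix B. Proof of Theorem 4

### B.1 Geometric lemmas

Let $X$ be an inner product space. On $X\times\mathbb R$, define the bilinear form and the closed convex cone
$$\langle(y,t),(y',t')\rangle_{\mathrm L}=tt'-\langle y,y'\rangle,\qquad \mathcal C=\{(y,t):\|y\|\le t\}.$$
Write $Y\preceq Y'$ if $Y'-Y\in\mathcal C$. For $Z,Z'\ge0$, the relation $(x,Z)\preceq(x',Z')$ holds exactly when the closed ball with center $x$ and radius $Z$ lies in the one with center $x'$ and radius $Z'$.

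This identification of balls with points of Minkowski space is classical (see Cecil, 2008). So are the two constructions underlying the lemmas below, the mid-sphere of two spheres and inversion in the Lorentz cone. Requiring a mean to respect an order is in the spirit of Kubo and Ando (1980). We prove everything that we use, starting with a standard fact.

**Lemma 9.** *Let $e\in\mathcal C$ satisfy $\langle e,e\rangle_{\mathrm L}=1$. Then $Y\in\mathcal C$ if and only if $\langle Y,Y\rangle_{\mathrm L}\ge0$ and $\langle Y,e\rangle_{\mathrm L}\ge0$. In that case $\langle Y,e\rangle_{\mathrm L}\ge\langle Y,Y\rangle_{\mathrm L}^{1/2}$.*

*Proof.* Write $e=(v,c)$, so $c>\|v\|$. For nonzero $Y=(y,t)\in\mathcal C$ we have $\langle Y,e\rangle_{\mathrm L}\ge tc-\|y\|\|v\|>0$, and
$$(tc-\|y\|\|v\|)^2=(t^2-\|y\|^2)(c^2-\|v\|^2)+(t\|v\|-c\|y\|)^2\ge\langle Y,Y\rangle_{\mathrm L}.$$
Conversely, $\langle Y,Y\rangle_{\mathrm L}\ge0$ implies $Y\in\mathcal C\cup(-\mathcal C)$, and every nonzero $Y\in-\mathcal C$ has $\langle Y,e\rangle_{\mathrm L}<0$. ∎

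We work on the convex set of states
$$\Omega=\{\omega=(a,A,s,B):\ A,B>0,\ \ \|a-s\|<A+B\},$$
and write $r=\|a-s\|$. Say that $\omega\preceq\omega'$ if $(a,A)\preceq(a',A')$ and $(s,B)\preceq(s',B')$. A map $F:\Omega\to X\times\mathbb R$ is *monotone* if $\omega\preceq\omega'$ implies $F(\omega)\preceq F(\omega')$.

The first map corresponds to line 4 of Algorithm 1. Set
$$\lambda_0=\frac{\alpha B}{\alpha B+\beta A},\qquad H=\frac{AB}{\alpha B+\beta A}=\lambda_0A+(1-\lambda_0)B.$$
Define $F_0(\omega)=(\lambda_0a+(1-\lambda_0)s,\ Z_0)$, where $Z_0>0$ is given by
$$\begin{aligned}Z_0^2&=\lambda_0A^2+(1-\lambda_0)B^2-\lambda_0(1-\lambda_0)r^2\\&=H^2-\lambda_0(1-\lambda_0)\big(r^2-(A-B)^2\big).\end{aligned}\tag{3}$$
Since $r<A+B$, this expression exceeds $(\lambda_0A-(1-\lambda_0)B)^2$, so $Z_0$ is well defined.

**Lemma 10.** *$F_0$ is monotone on $\Omega$.*

*Proof.* For $z\in X$, let
$$\psi_\omega(z)=\alpha\Big(\frac{\|z-a\|^2}{A}-A\Big)+\beta\Big(\frac{\|z-s\|^2}{B}-B\Big).$$
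We have $\alpha/A=\lambda_0/H$ and $\beta/B=(1-\lambda_0)/H$. Writing $F_0(\omega)=(x,Z_0)$ and completing the square gives
$$H\psi_\omega(z)=\|z-x\|^2-Z_0^2.$$
So $F_0(\omega)$ represents the ball $\{z:\psi_\omega(z)\le0\}$.

Let $\omega\preceq\omega'$, and put $\rho=\|z-a\|$ and $\delta=A'-A\ge\|a'-a\|$. By the triangle and Cauchy–Schwarz inequalities,
$$\frac{\|z-a'\|^2}{A'}-A'\le\frac{(\rho+\delta)^2}{A+\delta}-A-\delta\le\frac{\rho^2}{A}-A .$$
The same holds for the second term. Hence $\psi_{\omega'}\le\psi_\omega$ pointwise, and the ball for $\omega'$ contains the ball for $\omega$. ∎

The second map corresponds to line 2. Let $V=(s-a,\ A+kB)$. On $\Omega$ we have $V\in\mathcal C$ and
$$N:=\langle V,V\rangle_{\mathrm L}=(A+kB)^2-r^2>(A+kB)^2-(A+B)^2>(k^2-1)B^2 .$$
Define
$$\lambda_+=\frac{(k^2-1)B^2}{N}\in(0,1),\qquad F_+(\omega)=(s,\,kB)-\lambda_+V.$$
The first component of $F_+$ is $\lambda_+a+(1-\lambda_+)s$, and the second is
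$$Z_+=kB-\frac{(k^2-1)B^2(A+kB)}{(A+kB)^2-r^2}.\tag{4}$$

**Lemma 11.** *$F_+$ is monotone on $\Omega$.*

*Proof.* Let $\omega\preceq\omega'$, and move along the segment between them with constant velocity $(\dot a,\dot A,\dot s,\dot B)$. Then $\|\dot a\|\le\dot A$ and $\|\dot s\|\le\dot B$. The resulting curve $F_+$ is smooth and lies in a finite-dimensional subspace, so it suffices to show that $\dot F_+\in\mathcal C$ at each point.

Put $U=(\dot s,k\dot B)$ and $W=(-\dot a,\dot A)$. Both lie in $\mathcal C$, and $\dot V=U+W$. Also put
$$e=V/\sqrt N,\qquad\tau=\sqrt{\lambda_+},\qquad R(Y)=2\langle Y,e\rangle_{\mathrm L}\,e-Y .$$
The linear map $R$ preserves both $\langle Y,Y\rangle_{\mathrm L}$ and $\langle Y,e\rangle_{\mathrm L}$. By Lemma 9, it maps $\mathcal C$ into $\mathcal C$.

We have $\dot\lambda_+=2\lambda_+\big(\dot B/B-\langle V,\dot V\rangle_{\mathrm L}/N\big)$ and $\lambda_+V/B=\tau\sqrt{k^2-1}\,e$. Therefore
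$$\dot F_+=U-\lambda_+\dot V-\dot\lambda_+V=U+\tau^2R(U+W)-2\tau\sqrt{k^2-1}\,\dot B\,e .$$
Let $u=\langle U,U\rangle_{\mathrm L}^{1/2}$, and split this expression as
$$\dot F_+=\tau^2R(W)+2\tau\big(u-\sqrt{k^2-1}\,\dot B\big)e+Y,\qquad Y:=U+\tau^2R(U)-2\tau u\,e .$$

The first summand lies in $\mathcal C$. So does the second, because $u^2=k^2\dot B^2-\|\dot s\|^2\ge(k^2-1)\dot B^2$.

For the third, let $g=\langle U,e\rangle_{\mathrm L}$, so that $g\ge u$ by Lemma 9. Using $\langle U,R(U)\rangle_{\mathrm L}=2g^2-u^2$, we obtain
$$\langle Y,e\rangle_{\mathrm L}=(1+\tau^2)g-2\tau u\ge0$$
and
$$\begin{aligned}\langle Y,Y\rangle_{\mathrm L}&=(1+\tau^4+4\tau^2)u^2+2\tau^2(2g^2-u^2)-4\tau(1+\tau^2)ug\\&=\big((1+\tau^2)u-2\tau g\big)^2\ge0 .\end{aligned}$$
By Lemma 9, $Y\in\mathcal C$. Hence $\dot F_+\in\mathcal C$. ∎

Define $F_-$ from $F_+$ by exchanging $(a,A)$ with $(s,B)$ and $\alpha$ with $\beta$, which replaces $k$ by $k'$. This map corresponds to line 3, and it is monotone by Lemma 11. The same exchange leaves $F_0$ unchanged. The following relatively closed sets cover $\Omega$:
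$$\Omega_+=\{A-B\ge r\},\qquad\Omega_-=\{B-A\ge r\},\qquad\Omega_0=\{|A-B|\le r\}.$$

**Lemma 12.** *Setting $F=F_j$ on $\Omega_j$ for $j\in\{+,-,0\}$ defines a monotone map on $\Omega$. Its second component is at most $M_\alpha(A,B)$.*

*Proof.* Suppose $r=A-B$. Then $N=(k+1)B\,(2A+(k-1)B)$. Since $k-1=2\alpha/\beta$ and $\beta k=1+\alpha$,
$$\lambda_+=\frac{(k-1)B}{2A+(k-1)B}=\lambda_0,$$
$$Z_+=(1-\lambda_0)kB-\lambda_0A=\frac{(\beta k-\alpha)AB}{\alpha B+\beta A}=H=Z_0 .$$
So $F_+=F_0$ on $\Omega_+\cap\Omega_0$, and symmetrically $F_-=F_0$ on $\Omega_-\cap\Omega_0$. As $\Omega_+\cap\Omega_-\subseteq\Omega_0$, the map $F$ is well defined.

Let $\omega\preceq\omega'$. The sets $\Omega_\pm$ are convex, so each meets the segment from $\omega$ to $\omega'$ in a closed, possibly empty, interval. The endpoints of these intervals cut the segment into finitely many closed pieces, each contained in a single $\Omega_j$. Applying Lemmas 10 and 11 to successive pieces gives $F(\omega)\preceq F(\omega')$.

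For the last claim, assume by symmetry that $A\ge B$. The second component is given by (4) for $r\le A-B$ and by (3) for $r\ge A-B$. Both expressions decrease in $r$, and they agree at $r=A-B$. The largest value therefore occurs at $r=0$, where it equals
$$kB-\frac{(k^2-1)B^2}{A+kB}=M_\alpha(A,B).\qquad∎$$

### B.2 Proof of the cost bound

Fix $\eta>0$, and let $\omega_t=(a_t,A_t+\eta,s_t,B_t+\eta)$ for $0\le t\le T$. Both inputs start at $x_0$, so $\|a_t-s_t\|\le A_t+B_t$ and $\omega_t\in\Omega$. By the definition of cost, $\omega_{t-1}\preceq\omega_t$.

Write $F(\omega_t)=(x_t^\eta,Z_t^\eta)$, and note that $F(\omega_0)=(x_0,\eta)$. Lemma 12 gives
$$\sum_{t=1}^T\|x_t^\eta-x_{t-1}^\eta\|\le Z_T^\eta-Z_0^\eta\le M_\alpha(A+\eta,B+\eta).$$

The point $x_t^\eta\in[a_t,s_t]$ is what Algorithm 1 outputs when $\eta$ is added to both costs. This addition does not change which line is executed. Each formula for $\lambda$ is continuous as $\eta\downarrow0$: its denominator is positive at $\eta=0$ unless $A_t=B_t=0$, and in that case $\lambda=\alpha$ for every $\eta$.

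Hence $x_t^\eta\to x_t$. It follows that $x_t\in[a_t,s_t]\subseteq K_t$. Since $M_\alpha$ is continuous, Bisect pays at most $M_\alpha(A,B)$.

### B.3 Properties of the mean

By symmetry and continuity, take $A\ge B>0$. Put $t=A/B$ and $\varphi(t)=(kt+1)/(t+k)$, so that $M_\alpha=B\varphi(t)$. Since $(kt+1)(t+k)=(k+1)^2t+k(t-1)^2$,
$$0<\frac{d\ln\varphi}{d\ln t}=\frac{(k^2-1)t}{(kt+1)(t+k)}\le\frac{k-1}{k+1}=\alpha .\tag{5}$$
As $\varphi(1)=1$, this gives $M_\alpha\le A^\alpha B^\beta\le A\le k'A$. Also $\varphi\le k$, so $M_\alpha\le kB$. Inequality (5) further shows that $M_\alpha$ is nondecreasing in each argument.

Finally, $\alpha=2/(2+\epsilon)$ gives $k'=1+\epsilon$ and $k=1+4/\epsilon$. ∎

## Appendix C. Proofs of Corollaries 5 and 6

**Proof of Corollary 5.** By Kraft's inequality, there is a full binary tree with leaves $1,\dots,n$ in which leaf $i$ has depth at most $\lceil\log_2(1/w_i)\rceil$. Give each node the total weight of the leaves below it. At each internal node, combine the algorithms of the two children by Bisect, using their relative weights as $\alpha$ and $\beta$.

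The relative weights on the path to leaf $i$ multiply to $w_i$. By Theorem 4 and induction, the root therefore pays at most $\prod_iC_i^{w_i}$. A node also pays at most $2/p$ times the cost of a child of relative weight $p$. So the root pays at most $2^{\lceil\log_2(1/w_i)\rceil}C_i/w_i\le2C_i/w_i^2$. ∎

**Proof of Corollary 6.** We use the epigraph reduction of Bubeck et al. (2019). In the inner product space $X\oplus\mathbb R$, start at $(x_0,0)$ and replace $f_t$ by two requests: the epigraph of $f_t/2$, followed by $X\times\{0\}$.

Lift Adv to the points $(a_t,f_t(a_t)/2)$ and $(a_t,0)$, and lift Rob likewise. The lifted costs are at most $A$ and $B$. Since $M_\alpha$ is nondecreasing, Bisect pays at most $M_\alpha(A,B)$ on the lifted instance.

Let its two decisions in round $t$ be $(y_t,h_t)$ and $(y_t',0)$, and set $y_0=y_0'=x_0$. We play $y_t$. Since $f_t(y_t)\le2h_t$, our cost is at most
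$$\sum_t\Big[\big(\|y_t-y'_{t-1}\|+h_t\big)+\big(\|y_t'-y_t\|+h_t\big)\Big].$$
Each parenthesized term is at most $\sqrt2$ times the length of the corresponding lifted move. ∎

## Appendix D. Proof of Theorem 7

Both remaining lower bounds use the following observation, which holds in any norm.

**Lemma 13.** *Suppose a meta-algorithm guarantees $A^\alpha B^\beta$. After some round, let the inputs be at $a,s$ with costs $A,B$, and let $r=\|a-s\|$. If the meta-algorithm has paid $\ell$ and is at $\lambda a+(1-\lambda)s$ with $\lambda\in[0,1]$, then*
$$\ell+\lambda r\le(A+r)^\alpha B^\beta,\qquad\ell+(1-\lambda)r\le A^\alpha(B+r)^\beta .$$

*Proof.* The next request could be $\{s\}$ or $\{a\}$. ∎

Sufficiency in Theorem 7 follows from Theorem 4. For necessity, suppose a meta-algorithm guarantees $\Phi$, and hence also $A^\alpha B^\beta$.

If $A=B$, one singleton request at distance $A$ shows that $\Phi(A,A)\ge A=M_\alpha(A,A)$. If $\min\{A,B\}=0$, there is nothing to prove. By symmetry, fix $A>B>0$. All implied constants below depend only on $A$, $B$ and $\alpha$.

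**The first request.** Let $u,v$ be unit vectors at a small angle $\theta>0$, and let
$$L=\frac{A^2-B^2}{2(A-B\cos\theta)}.$$
This choice gives $L+\|Lu-Bv\|=A$. As $\theta\to0$ we have $L\to(A+B)/2$, so we may assume $L>B$.

Set $a_1=Lu$ and $s_1=Bv$. The decision $x_1\in[a_1,s_1]$ can be written as
$$x_1=h\,\big(\nu u+(1-\nu)v\big),\qquad\nu\in[0,1],\qquad\frac1h=\frac\nu L+\frac{1-\nu}B.\tag{6}$$

**The first decision is forced.** We show that $\nu\to\alpha$ as $\theta\to0$. Consider the continuation $a_2=Lu$, $s_2=Lv$, after which both inputs have paid $L$. Write
$$x_2=L(\mu u+(1-\mu)v),\qquad \ell=\|x_1\|+\|x_2-x_1\|,\qquad \rho=\|u-v\|=\theta+O(\theta^3).$$
Lemma 13 gives $\ell/L+\mu\rho\le(1+\rho)^\alpha$ and $\ell/L+(1-\mu)\rho\le(1+\rho)^\beta$. Expanding both right-hand sides yields
$$\frac\ell L+|\mu-\alpha|\rho\le1-\frac{\alpha\beta}2\rho^2+O(\theta^3).\tag{7}$$
On the other hand,
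$$\frac\ell L\ge\frac{\|x_2\|}L=\sqrt{1-\mu(1-\mu)\rho^2}=1-\frac{\mu(1-\mu)}2\rho^2+O(\theta^4).\tag{8}$$
Together, (7) and (8) give $\mu=\alpha+O(\theta)$. Substituting this into (8) and comparing with (7) again gives $\ell-\|x_2\|=O(\theta^3)$.

Let $\phi\in[0,\theta]$ be the angle between $x_1$ and $x_2$. Projecting $x_2-x_1$ onto the direction of $x_2$ shows that
$$\ell-\|x_2\|\ge\|x_1\|(1-\cos\phi).$$
Since $\|x_1\|\ge\langle x_1,v\rangle\ge B\cos\theta$, we obtain $\phi=O(\theta^{3/2})$.

Uniformly in $\xi\in[0,1]$, the angle from $v$ to $\xi u+(1-\xi)v$ is $\xi\theta+O(\theta^3)$. Therefore $|\nu-\mu|=O(\theta^{1/2})$, and $\nu\to\alpha$.

**Cost analysis.** By (6) and (2), as $\theta\to0$,
$$\|x_1\|\to\Big(\frac{2\alpha}{A+B}+\frac\beta B\Big)^{-1}=\frac{M_\alpha(A,B)+B}2 .$$
The decision $x_1$ does not depend on the continuation, so we may instead end the instance with $K_2=\{Bv\}$. Then Adv pays exactly $A$ and Rob pays exactly $B$. Hence
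$$\Phi(A,B)\ge\|x_1\|+\|x_1-Bv\|\ge2\|x_1\|-B,$$
and the right-hand side tends to $M_\alpha(A,B)$. ∎

## Appendix E. Proof of Theorem 8

One direction is Theorem 4. For the other, suppose a meta-algorithm guarantees $A^\alpha B^\beta$ on $X$. Fix linearly independent $x,v$ with $\|v\|=1$, and let $n(t)=\|x+tv\|$. This function is positive, convex and $1$-Lipschitz.

The right derivative of $n$ is monotone, and hence differentiable almost everywhere. At any point $t_0$ where it is differentiable,
$$n(t_0+r)=n+n'r+\tfrac12n''r^2+o(r^2),$$
where $n,n',n''$ denote the values at $t_0$. We claim that
$$n\,n''+(n')^2\ge1.\tag{9}$$
This is immediate if $|n'|=1$, because $n''\ge0$. So assume $|n'|<1$.

For small $r>0$, let $s_1=x+t_0v$ and $a_1=s_1+rv$, so that $B_1=n$ and $A_1=n(t_0+r)$. The meta-algorithm plays $s_1+\lambda rv$ for some $\lambda=\lambda(r)\in[0,1]$, and pays $\ell=n(t_0+\lambda r)$. Expanding the two inequalities of Lemma 13 to second order gives
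$$(\lambda-\alpha)(1+n')\,r\le\frac{r^2}2\Big[(\alpha-\lambda^2)n''-\frac{\alpha\beta(1+n')^2}n\Big]+o(r^2),$$
$$(\alpha-\lambda)(1-n')\,r\le\frac{r^2}2\Big[(\alpha-\lambda^2)n''-\frac{\alpha\beta(1-n')^2}n\Big]+o(r^2).$$
These imply $\lambda=\alpha+O(r)$, so $\alpha-\lambda^2\to\alpha\beta$. Multiply the first inequality by $1-n'$ and the second by $1+n'$, and add. The left-hand sides cancel, leaving
$$0\le\alpha\beta\,r^2\Big[n''-\frac{1-(n')^2}n\Big]+o(r^2).$$
This proves (9).

The function $n(t)^2$ is convex, and by (9) its right derivative has derivative at least $2$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Hence $n(t)^2-t^2$ has a nondecreasing right derivative, and is convex. Comparing its values at $-t$, $0$ and $t$ gives
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\|y\|^2$$
for $y=tv$. For linearly dependent $x,y$ this holds with equality, so it holds for all $x,y\in X$.

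Applying the inequality to the pair $(x+y,\ x-y)$ gives its reverse. The norm therefore satisfies the parallelogram law, and by the theorem of Jordan and von Neumann (1935) it comes from an inner product. ∎
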